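\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{mathptmx}
\usepackage{amsmath,amssymb}
\usepackage{tcolorbox}

\DeclareMathOperator{\sat}{sat}
\DeclareMathOperator{\re}{Re}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\one}{\mathbf{1}}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\title{\LARGE \bf Global Synchronization of Power Sources\\ on Unknown Reciprocal Linear Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A singular port-Hamiltonian source can hold a sinusoidal voltage that does not depend on its load. It then ignores its port, so several such sources do not agree on a phase. We construct a source that is indifferent to loads and still synchronizes. Any number of copies, with distinct labels and with clocks of equal rate but arbitrary offset, converge from every initial state to arbitrarily prescribed voltage phasors, up to one common phase. This holds on every exponentially stable, reciprocal, linear time-invariant network that is connected at half the nominal frequency. No network model, power set-points, angle bound, or gain tuning is needed. The source combines a regularized singular storage with a vanishing probe and vanishing gains, and our convergence bound is slow. We also show that reciprocity cannot be replaced by passivity. With small constant gains, the source synchronizes approximately from almost every initial state and tolerates small clock-rate and measurement errors.
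\end{abstract}

\section{Introduction}\label{sec:intro}
Sandberg, Hassan, and Wu~\cite{shw} recently explained how a system of port-Hamiltonian form can supply power indefinitely. Their systems are passive except on an ellipsoid~$\mathcal S$. There, a sliding mode provides the energy that the dissipation obstacle~\cite{ortega} denies to passive controllers. Under static passive loads, all nonzero trajectories approach~$\mathcal S$, and the sliding motion does not depend on the load. Dynamic loads were left open.

The motivation came from inverter control~\cite{kong}, where one wants a guarantee for many sources on a network that none of them knows. In that setting, independence from the load becomes an obstacle. Two sources sliding on~$\mathcal S$ keep whatever phase difference they have. A source that corrects its phase from its steady-state current, however, cannot tell a phase error from a change of load. This paper asks whether a source can ignore every load and yet synchronize with other sources. For stable linear networks the answer is yes, and the property of the network that makes it possible is reciprocity.

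Earlier guarantees need more information. Passivity-based designs in a common rotating frame~\cite{watson} presuppose agreement on the phase, and the passivity conditions of~\cite{hedorfler} require a stiff grid. The strongest global results we know for islanded networks concern dispatchable virtual oscillator control. In~\cite{colombino,gross}, almost global convergence is proved for lines with a uniform $R/X$ ratio, set-points that solve the power flow equations of the actual network, and gains and angles bounded in terms of its connectivity. The first two assumptions are relaxed in~\cite{he}, but the conditions and the steady state still depend on the network.

Our construction borrows several known ideas. Phase conjugation by mixing with twice the carrier comes from retrodirective antennas~\cite{pon}. Round trips over reciprocal channels are used to synchronize radio carriers by scheduled protocols~\cite{brown}. Small auxiliary signals have been injected for load sharing among inverters~\cite{tuladhar}, and distinct dither frequencies are standard in multi-agent extremum seeking~\cite{frihauf}. Almost global agreement on the circle can be obtained from consensus in the plane when auxiliary variables are communicated~\cite{scardovi}. What we add is a single continuous-time controller, of dimension independent of the network, with a global convergence proof.

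The paper makes three contributions:
\begin{enumerate}
\item Obstructions and a singular store: We show that no source without a common clock solves the problem on all passive networks, and that exact sinusoidal rest states must be given up. We then introduce a lossless singular store that synchronizes on every connected resistive graph.
\item Global convergence: We give one explicit source whose copies reach any prescribed voltage phasors, from every initial state, on every stable, connected, reciprocal linear network. The copies need distinct labels and equal clock rates. Delays and unbalanced phases are allowed.
\item Constant gains: We show that a time-invariant version synchronizes approximately under small clock-rate and measurement errors. Its gain must be small in relation to the network and the initial data.
\end{enumerate}

Section~\ref{sec:model} states the problem and builds the source. The main theorem is proved in Section~\ref{sec:main}, and constant gains are treated in Section~\ref{sec:frozen}. Section~\ref{sec:examples} works out two examples, and Section~\ref{sec:conclusion} lists limitations and open problems.

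\subsubsection*{Notation}
All quantities are in per unit. We write $j$ for the imaginary unit, $\bar z$ for the conjugate, $z^*$ for the conjugate transpose, $|\cdot|$ for the Euclidean norm, and $\one$ for the vector of ones. The $1$-Lipschitz map $\sat z:=z/\max\{1,|z|\}$ acts entrywise on vectors. Given weights $g_{kl}=g_{lk}\geq0$, the Laplacian $L$ is defined by $(Ly)_k=\sum_l g_{kl}(y_k-y_l)$. If its graph is connected, there is $\gamma>0$ such that
\begin{equation}\label{eq:lap}
\one^\top L=0,\qquad y^*Ly\geq\gamma\,\delta(y)^2,
\end{equation}
where $\delta(y):=\max_{k,l}|y_k-y_l|$.

\section{Networks and Singular Sources}\label{sec:model}
We first describe the networks and two obstructions that any design must avoid. We then introduce the store and the source built around it.

\subsection{Networks and the Synchronization Problem}
There are $N$ sources. Source $k$ imposes a voltage $v_k\in\R^{m_k}$ on its $m_k\geq1$ ports and delivers a current $i_k\in\R^{m_k}$. The network, including all loads, relates the stacked vectors by
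\begin{equation}\label{eq:net}
i(t)=\int_{[0,t]}\mu(dt')\,v(t-t')+i^0(t),
\end{equation}
where $\mu$ is a real matrix-valued measure and $i^0$ is the free response. Let $Y(s)$ be the Laplace transform of $\mu$, and let $\omega_0>0$ be the nominal frequency. Denote by $Y_{kl}$ the entry of $Y(j\omega_0/2)$ from the first port of source~$l$ to the first port of source~$k$. We call the network
\begin{itemize}
\item \emph{stable} if $\int e^{\lambda t}|\mu|(dt)<\infty$ and $e^{\lambda t}i^0(t)$ is bounded, for some $\lambda>0$;
\item \emph{reciprocal} if $Y(s)=Y(s)^\top$;
\item \emph{connected} if the pairs $(k,l)$ with $Y_{kl}\neq0$ form a connected graph.
\end{itemize}
Every finite network of resistors, inductors, capacitors, and transformers with a resistor in series with each port is stable and reciprocal.

Source $k$ is given a phasor $V_k\in\C^{m_k}$ and measures only its own current. The goal is that, for some common $\theta\in\R$,
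\begin{equation}\label{eq:goal}
v_k(t)-\re\big(V_ke^{j(\omega_0t+\theta)}\big)\to0,\qquad k=1,\dots,N.
\end{equation}

In the next result, a source is any set of locally bounded trajectories $(v,i)$ on $[0,\infty)$ that is closed under the shifts $t\mapsto t+\Delta$, $\Delta\geq0$. This expresses the absence of a common clock. It covers singular and hybrid models, and models with an internal clock of arbitrary initial reading. We say that sources \emph{synchronize} on a network if closed-loop trajectories exist and all of them satisfy~\eqref{eq:goal}, whatever the free response.

\begin{proposition}\label{prop:obstruct}
Consider two single-port sources with $V_1=V_2=1$.
\begin{enumerate}
\item[(i)] There are two stable, connected, strictly passive networks such that no pair of sources synchronizes on both.
\item[(ii)] Suppose each source has a trajectory $v_k=\cos\omega_0t$, $i_k=\re(I_ke^{j\omega_0t})$, with $\re I_k>0$. Then the pair fails to synchronize on some stable, connected RLC network.
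\end{enumerate}
\end{proposition}
\begin{proof}
(i): We use the shifting argument from clock synchronization~\cite{lundelius,freris}. For $0\leq\Delta<T$, let
\begin{equation}\label{eq:delay}
Y^\Delta(s)=\begin{bmatrix}1&-\frac12e^{-s(T+\Delta)}\\-\frac12e^{-s(T-\Delta)}&1\end{bmatrix}.
\end{equation}
The off-diagonal part is causal with gain $1/2$, so $Y^\Delta$ is strictly passive. Take a trajectory on $Y^0$ that satisfies~\eqref{eq:goal}, and replace $(v_2,i_2)(t)$ by $(v_2,i_2)(t+\Delta)$. The result is a trajectory on $Y^\Delta$ with an exponentially decaying free response. Its limiting phase difference is $\omega_0\Delta$, which violates~\eqref{eq:goal} if $\omega_0\Delta\notin2\pi\mathbb Z$.

(ii): Join the ports by a conductance $g$ with $0<2g<\min_k\re I_k$. Load port $k$ with a resistor, or a series RL or RC branch, whose admittance at $\omega_0$ is $I_k-2g$. Shifting the trajectory of source~2 by half a period gives a closed-loop trajectory with $v_2=-v_1$.
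\end{proof}

By (i), passivity of the network is not enough. By (ii), a globally convergent design can only approach its power-supplying sinusoid. It cannot have a state in which it rests there.

\subsection{A Singular Port-Hamiltonian Store}
Identify $\R^2$ with $\C$, take the conic Hamiltonian $H_0(x)=|x|$, and consider
\begin{equation}\label{eq:store}
\dot x=j\omega_0x+u,\qquad y\in\partial H_0(x).
\end{equation}
Thus $y=x/|x|$ for $x\neq0$, and $|y|\leq1$ for $x=0$. This is a port-Hamiltonian system~\cite{vdsj} with $J(x)=j\omega_0|x|$ and no dissipation. In~\cite{shw}, the target is the singular set. Here the singular set is the origin, and the output lies on the target circle everywhere else. The equality $\dot H_0=\re(\bar yu)$ holds for almost all $t$, because $u=\dot x=0$ at almost all times when $x=0$.

\begin{proposition}\label{prop:store}
Interconnect $N$ copies of~\eqref{eq:store} by $u=-Ly$, where $L$ has a connected graph. If $Q:=\sum_kx_k(0)\neq0$, then every absolutely continuous solution satisfies
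\begin{equation*}
\int_0^\infty\Big|y_k-\frac{Q}{|Q|}e^{j\omega_0t}\Big|^2dt\leq\frac4\gamma\Big(\sum_l|x_l(0)|-|Q|\Big).
\end{equation*}
\end{proposition}
\begin{proof}
Work in the frame rotating at $\omega_0$. By~\eqref{eq:lap}, the charge $\sum_kx_k=Q$ is conserved, and $S:=\sum_k|x_k|\geq|Q|$ satisfies $\dot S\leq-\gamma\delta(y)^2$. Since $x_k=|x_k|y_k$, the point $b=Q/S$ is a convex combination of the outputs, so $|y_k-b|\leq\delta(y)$. Some output has modulus one, so $|b-Q/|Q||=1-|b|\leq\delta(y)$. Hence $|y_k-Q/|Q||\leq2\delta(y)$, and integration gives the claim.
\end{proof}

\begin{example}[Twisted ring]
On a ring with unit weights and $N\geq5$, phase oscillators have the stable twisted state $y_k=e^{2\pi jk/N}$~\cite{wiley}. In the same configuration, each store loses energy at the rate $2-2\cos(2\pi/N)$. The twist cannot outlast the stored energy. This is why Proposition~\ref{prop:store} has no coupling threshold. \hfill$\blacksquare$
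\end{example}

To obtain a continuous output, we round off the tip of the cone:
\begin{equation}\label{eq:huber}
H(x):=\max_{|c|\leq1}\big(\re(\bar cx)-\tfrac12|c|^2\big),\qquad\nabla H(x)=\sat x.
\end{equation}
The maximum is attained at $c=\sat x$. We have $H=|x|^2/2$ on the unit disc and $H=|x|-1/2$ outside it. The next lemma is a robust form of Proposition~\ref{prop:store}. It uses a shifted storage function in the sense of~\cite{jaya}.

\begin{lemma}\label{lem:iss}
Let $L$ have a connected graph, let $\eta(t)\geq0$, and let
\begin{equation*}
\dot X=-\eta(t)L\sat X+d(t),\qquad X\in\C^N.
\end{equation*}
Put $\xi=\frac1N\sum_kX_k$, $a=\sat\xi$, and $R=\max\{1,\max_k|X_k|\}$.
\begin{enumerate}
\item[(i)] If $|X_k|>1$, then $\frac d{dt}|X_k|\leq\re(\bar X_kd_k)/|X_k|$.
\item[(ii)] The function $E:=\big(2\sum_kH(X_k)-2NH(\xi)\big)^{1/2}$ satisfies $|\sat X-a\one|\leq E$ and, whenever $E>0$,
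\begin{equation}\label{eq:iss}
\dot E\leq-\frac{\gamma\eta}{NR}E+|d|.
\end{equation}
\end{enumerate}
\end{lemma}
\begin{proof}
Write $y=\sat X$.
(i): If $|y_k|=1$, then $\re(\bar y_k(Ly)_k)=\sum_lg_{kl}(1-\re(\bar y_ky_l))\geq0$.

(ii): By~\eqref{eq:huber}, $E^2$ is the minimum over $|c|\leq1$ of
\begin{multline*}
\sum_k\big(2H(X_k)-2\re(\bar cX_k)+|c|^2\big)\\
=\sum_k\big(|y_k-c|^2+2(|X_k|-1)_+(1-\re(\bar cy_k))\big),
\end{multline*}
and the minimizer is $c=a$. This gives $E^2\geq|y-a\one|^2$. Next take $c=y_l$, where $l$ maximizes $|X_l|$. If $|X_k|>1$, then $|y_k|=|c|=1$ and $2(1-\re(\bar cy_k))=|y_k-c|^2$. Hence $E^2\leq NR\,\delta(y)^2$. Finally, by~\eqref{eq:lap},
\begin{equation*}
E\dot E=\re\big((y-a\one)^*\dot X\big)\leq-\gamma\eta\,\delta(y)^2+E|d|,
\end{equation*}
and~\eqref{eq:iss} follows.
\end{proof}

\subsection{The Echo Source}
A loaded network is not a Laplacian. It drains charge and rotates phases by unknown angles. The following source makes it act as a Laplacian on the stores.

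The source has a store $x\in\C$, a clock $\tau\geq1$ with $\dot\tau=1$, and a constant \emph{label} $\alpha>0$. It passes the current at its first port through the notch filter
\begin{equation*}
F(s)=\frac{\omega_0(s^2+\omega_0^2)}{(s+\omega_0)^3},
\end{equation*}
whose output is $w\in\R$. With $e_1$ the first unit vector in $\R^m$, the source is
\begin{tcolorbox}[colback=white,colframe=black,boxrule=0.5pt,top=2pt,bottom=2pt,left=2pt,right=2pt]
\begin{equation}\label{eq:ES}\tag{ES}
\begin{aligned}
\dot x&=j\omega_0x+\epsilon^2(wp-w^2y)+\epsilon^{9/2}f\\
y&=\nabla H(x)=\sat x\\
v&=\re(Vy)+\epsilon\big[\re p+2\re(y)\sat w\big]e_1\\
p&=\exp\big(j(\omega_0/2+\alpha\epsilon^2)\tau\big),
\end{aligned}
\end{equation}
\end{tcolorbox}
\noindent where
\begin{equation}\label{eq:gains}
\epsilon=\tau^{-2/9},\qquad f=(\ln\tau)^\alpha e^{j\omega_0\tau}.
\end{equation}
Nothing in~\eqref{eq:ES}--\eqref{eq:gains} depends on the network or on $N$. Labels drawn independently from a continuous distribution are distinct with probability one.

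The term $\re(Vy)$ carries the power. The term $\epsilon\re p$ is a \emph{probe} near $\omega_0/2$. The last term in $v$ is an \emph{echo}: multiplication by $\re y$, which oscillates at $\omega_0$, returns each received probe with its phase conjugated. The probe of source $k$ reaches source $l$ with a factor $Y_{lk}$, is conjugated and multiplied by $y_l$, and comes back with a factor $Y_{kl}$. Reciprocity gives
\begin{equation*}
Y_{kl}\bar Y_{lk}\,y_l=|Y_{kl}|^2y_l,
\end{equation*}
so the unknown angle cancels. The product $wp$ collects these returns, and the damping $w^2y$ supplies the diagonal of the Laplacian. The term $f$ slowly charges the stores. In relation to the total charge, the rounded tip in~\eqref{eq:huber} therefore shrinks to a point.

\section{Convergence Under Interconnection}\label{sec:main}
The main result is the following.

\begin{theorem}\label{thm:main}
Let the network~\eqref{eq:net} be stable, reciprocal, and connected. Attach $N$ sources~\eqref{eq:ES}--\eqref{eq:gains} with pairwise distinct labels $\alpha_k$ and arbitrary phasors $V_k$. Then, for all initial states of the stores, filters, and clocks, and for every free response:
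\begin{enumerate}
\item[(i)] The solution exists for all $t\geq0$, and $|v_k|\leq|V_k|+3\epsilon_k$.
\item[(ii)] There is a function $\theta(t)$ such that, for all $k$,
\begin{equation*}
v_k(t)=\re\big(V_ke^{j(\omega_0t+\theta(t))}\big)+O(t^{-1/10}).
\end{equation*}
\item[(iii)] $\theta(t)\to\omega_0\tau_\star(0)$ modulo $2\pi$, where $\star$ is the source with the largest label. In particular, \eqref{eq:goal} holds, and the currents converge to the corresponding sinusoidal steady state.
\end{enumerate}
\end{theorem}

Part (i) is immediate. The closed loop is a Volterra equation in $(x,w)$ with a bounded kernel and locally Lipschitz nonlinearities, so it has a unique local solution. The bound on $v_k$ follows from $|y_k|\leq1$. By stability, $w$ is then bounded, and $x$ cannot escape in finite time.

For the other parts, we reduce the closed loop to the system in Lemma~\ref{lem:iss}. In this section, $\epsilon$ without a subscript means $t^{-2/9}$. Each $O(\cdot)$ bound holds for all large $t$, with a constant that may depend on the solution. A hat denotes multiplication by $e^{-j\omega_0t}$, so $\hat y=\sat\hat x$. Put
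\begin{equation}\label{eq:weights}
G_{kl}:=F(j\omega_0/2)Y_{kl},\qquad g_{kl}:=\tfrac12|G_{kl}|^2.
\end{equation}
Then $G=G^\top$, and the Laplacian $L$ with weights $g_{kl}$ has a connected graph.

\begin{proposition}\label{prop:avg}
Under the assumptions of Theorem~\ref{thm:main}, there is a locally absolutely continuous function $X=\hat x+O(\epsilon)$ such that
\begin{equation}\label{eq:avg}
\dot X_k=-\epsilon^4(L\sat X)_k+\epsilon_k^{9/2}\hat f_k+O(\epsilon^5).
\end{equation}
\end{proposition}
\begin{proof}
\emph{Step 1: Preliminaries.} Since $\tau_k=t+\tau_k(0)$ and $1/t=\epsilon^{9/2}$, there are real constants $c_k$ such that
\begin{equation}\label{eq:facts}
\begin{gathered}
\epsilon_k=\epsilon(1+O(\epsilon^4)),\qquad\epsilon_k^{9/2}f_k=O(\epsilon^4),\\
p_k=\exp\big(j(\omega_0t/2+\alpha_kt\epsilon^2+c_k)\big)+O(\epsilon^2).
\end{gathered}
\end{equation}
The free responses of the network and the filters decay exponentially. Hence
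\begin{equation}\label{eq:conv}
w=h*v+O(\epsilon^3),
\end{equation}
where the real kernel $h$ decays exponentially. Its transform $\tilde h$ consists of the rows of $FY$ that belong to first ports, so $\tilde h(j\omega_0)=0$.

We use the following rule. Let $z$ be bounded on $[0,\infty)$, and suppose $z=\re(qe^{j\omega t})+O(\epsilon^n)$ with $q=O(1)$ and $\dot q=O(\epsilon^n)$. Then
\begin{equation}\label{eq:rule}
h*z=\re\big(\tilde h(j\omega)qe^{j\omega t}\big)+O(\epsilon^n).
\end{equation}
Indeed, lags $t'>1/\epsilon$ contribute an amount exponentially small in $1/\epsilon$. For smaller lags, $\epsilon(t-t')\leq2\epsilon(t)$ and $q(t-t')-q(t)=O(t'\epsilon^n)$, while $\int(1+t')|h(t')|\,dt'<\infty$. The rule includes the case $q=0$, and the same argument applies to finite sums of such terms.

\emph{Step 2: The power flow is rejected.} Since $w$ is bounded, $\dot{\hat x}$ and $\dot{\hat y}$ are $O(\epsilon^2)$. By~\eqref{eq:rule} and $\tilde h(j\omega_0)=0$, the terms $\re(V_ky_k)$ contribute $O(\epsilon^2)$ to $w$. The rest of $v$ is $O(\epsilon)$, so $w=O(\epsilon)$. Inserting this in~\eqref{eq:ES} improves the first bound to
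\begin{equation}\label{eq:slow}
\dot{\hat x}=O(\epsilon^3),\qquad\dot{\hat y}=O(\epsilon^3).
\end{equation}
Thus the terms $\re(V_ky_k)$ contribute only $O(\epsilon^3)$ to $w$. Also, $\sat w=w$ for large $t$.

From now on, we replace $\epsilon_k$ and $p_k$ by their leading terms in~\eqref{eq:facts}, except in the term $\epsilon_k^{9/2}f_k$. This changes $v$ by $O(\epsilon^3)$ and the right-hand side of the $x$-equation by $O(\epsilon^5)$.

\emph{Step 3: Probes and echoes.} Relative to the carrier $e^{j\omega_0t/2}$, the envelope of $\epsilon p_l$ has derivative $O(\epsilon^3)$. The echoes are $O(\epsilon^2)$. With $r:=Gp$, rule~\eqref{eq:rule} therefore gives $w=\epsilon\re r+O(\epsilon^2)$. The echo of source $l$ is then
\begin{equation*}
2\epsilon\re(y_l)w_l=\epsilon^2\re(y_l\bar r_l+y_lr_l)+O(\epsilon^3).
\end{equation*}
Its two terms have carriers $\omega_0/2$ and $3\omega_0/2$, and their envelopes have derivatives $O(\epsilon^4)$. Let $G'$ be the analogue of $G$ at $3\omega_0/2$. Applying~\eqref{eq:rule} with $n=3$ to all of $v$ yields
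\begin{equation}\label{eq:w}
w_k=\epsilon\re r_k+\epsilon^2\re\sum_l(G_{kl}y_l\bar r_l+G'_{kl}y_lr_l)+O(\epsilon^3).
\end{equation}

\emph{Step 4: Resonant terms.} Insert~\eqref{eq:w} in
\begin{equation*}
\dot{\hat x}_k=\epsilon^2\big(w_kp_ke^{-j\omega_0t}-w_k^2\hat y_k\big)+\epsilon_k^{9/2}\hat f_k+O(\epsilon^5).
\end{equation*}
Up to $O(\epsilon^5)$, the first summand is a finite sum of terms $Ae^{j\Theta}$. Each amplitude $A$ is a constant multiple of $\epsilon^3$, $\epsilon^4\hat y_l$, or $\epsilon^4\overline{\hat y_l}$. Each phase has the form $\Theta=n\omega_0t+\beta t\epsilon^2$, with $n\in\mathbb Z$ and $\beta$ constant. The terms with $n=0$ are
\begin{align*}
&\tfrac12\epsilon^3\textstyle\sum_lG_{kl}\,p_lp_ke^{-j\omega_0t},&&\beta=\alpha_l+\alpha_k,\\
&\tfrac12\epsilon^4\textstyle\sum_{l,m}G_{kl}\bar G_{lm}\,\hat y_l\,p_k\bar p_m,&&\beta=\alpha_k-\alpha_m,\\
-&\tfrac12\epsilon^4\textstyle\sum_{l,m}G_{kl}\bar G_{km}\,\hat y_k\,p_l\bar p_m,&&\beta=\alpha_l-\alpha_m.
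\end{align*}
The labels are positive and distinct. So $\beta=0$ occurs only for $m=k$ in the second line and for $m=l$ in the third. Since $G=G^\top$, these terms add up to
\begin{equation}\label{eq:res}
\tfrac12\epsilon^4\sum_l\big(G_{kl}\bar G_{lk}\hat y_l-|G_{kl}|^2\hat y_k\big)=-\epsilon^4(L\hat y)_k.
\end{equation}

\emph{Step 5: Oscillating terms.} We remove the other terms by the change of variables used in averaging~\cite[Ch.~10]{khalil}. Each has $(n,\beta)\neq(0,0)$, and so $1/\dot\Theta=O(\epsilon^{-2})$. Moreover, $\ddot\Theta/\dot\Theta$ and $\dot\epsilon/\epsilon$ are $O(\epsilon^4)$. Together with~\eqref{eq:slow}, this gives
\begin{equation*}
A/\dot\Theta=O(\epsilon),\qquad\frac d{dt}(A/\dot\Theta)=O(\epsilon^5).
\end{equation*}
Here we used that $\hat y$ appears only in amplitudes of order $\epsilon^4$. Let $\varrho_k$ be the sum of $Ae^{j\Theta}/(j\dot\Theta)$ over the oscillating terms. Then $\varrho_k=O(\epsilon)$, and $\dot\varrho_k$ equals the sum of these terms up to $O(\epsilon^5)$. Put $X=\hat x-\varrho$. Since $\sat X=\hat y+O(\epsilon)$, we obtain~\eqref{eq:avg}.
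\end{proof}

The phasors $V_k$ enter~\eqref{eq:avg} only through the remainder. To leading order, the stores see a resistor network, whatever power the sources deliver.

\emph{Proof of Theorem~\ref{thm:main}(ii)--(iii):}
Let $b_k=e^{j\omega_0\tau_k(0)}$ and $\ell=\ln t$. By Proposition~\ref{prop:avg}, Lemma~\ref{lem:iss} applies with $\eta=t^{-8/9}$ and
\begin{equation*}
d_k=b_k(\ln\tau_k)^{\alpha_k}/\tau_k+O(t^{-10/9}).
\end{equation*}
Thus $|d|=O(\ell^{\alpha_\star}/t)$, and Lemma~\ref{lem:iss}(i) gives $R=O(\ell^{\alpha_\star+1})$. By~\eqref{eq:iss}, there is $K>0$ such that
\begin{equation*}
\dot E\leq-K^{-1}t^{-8/9}\ell^{-\alpha_\star-1}E+K\ell^{\alpha_\star}t^{-1}
\end{equation*}
for large $t$, whenever $E>0$. Because $8/9+1/10<1$, there is $t_1$ such that $Ct^{-1/10}$ is a strict supersolution on $[t_1,\infty)$ for every $C\geq1$. Taking $C$ large gives $E=O(t^{-1/10})$. Hence $\hat y_k=a+O(t^{-1/10})$ for all $k$.

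Next, sum~\eqref{eq:avg} over $k$. The Laplacian drops out and the remainder is integrable, so
\begin{equation*}
N\xi=\sum_kb_k\frac{(\ln\tau_k)^{\alpha_k+1}}{\alpha_k+1}+O(1).
\end{equation*}
The term $k=\star$ dominates. Therefore $|\xi|\to\infty$, and for large $t$ we have $a=\xi/|\xi|=:e^{j\theta(t)}\to b_\star$. Since $v_k=\re(V_ky_k)+O(\epsilon)$, the claims about the voltages follow. The currents converge by dominated convergence in~\eqref{eq:net}. \hfill$\blacksquare$

\begin{remark}\label{rem:outer}
The claims about the voltages remain true for time-varying phasors, provided $V_k$ is bounded and $\dot V_k=O(t^{-2/3})$. Only Step~2 involves $V_k$, and it needs nothing more. The phasors may thus be adjusted by any outer feedback loop with this rate limit. Since $t^{-2/3}$ is not integrable, the limit does not restrict how far they can move. All signals $y_k$ still approach $e^{j\omega_0\tau_\star}$, so they provide a common rotating frame.
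\end{remark}

\begin{remark}
Passivity of the network was not used, and reciprocity was used only at $\omega_0/2$. The source is not passive at its electrical ports. Passivity enters through the stores and the resistor network~\eqref{eq:res}.
\end{remark}

\section{Freezing the Gains}\label{sec:frozen}
Vanishing gains cannot follow clocks that drift. We therefore also consider~\eqref{eq:ES} with
\begin{equation}\label{eq:frozen}
\epsilon\ \text{constant},\qquad f=2y-x.
\end{equation}
The clock now enters only through the oscillator $p$. This source is time-invariant, and its probe stays on.

We allow two imperfections. Source $k$, including its filter, runs in its own time $\tau_k=\tau_k(0)+\rho_kt$. Its current measurement also has an additive, measurable error $n_k(t)$.

\begin{theorem}\label{thm:frozen}
Fix a stable, reciprocal, connected network, pairwise distinct labels, phasors $V_k$, and $B\geq1$. There are $\epsilon^*,K>0$ such that the following holds for the sources~\eqref{eq:ES}, \eqref{eq:frozen} with a common $\epsilon\in(0,\epsilon^*)$. Suppose that the initial store and filter states and $e^{\lambda t}i^0(t)$ are bounded by $B$, and that
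\begin{equation*}
\Big|\sum_kx_k(0)\Big|\geq\frac1B,\quad|\rho_k-1|\leq\epsilon^5,\quad|n_k(t)|\leq\epsilon^3.
\end{equation*}
Then there is a function $\theta(t)$ such that, for $t\geq K\epsilon^{-9/2}$ and all $k$,
\begin{equation*}
\big|v_k(t)-\re\big(V_ke^{j(\omega_0t+\theta(t))}\big)\big|\leq K\sqrt\epsilon,\quad|\dot\theta|\leq K\epsilon^{9/2}.
\end{equation*}
\end{theorem}
\begin{proof}
All constants below are independent of $\epsilon$. We work on the maximal interval on which $|x_k|<B+3$ for all $k$. There, $v$ and $w$ are bounded, and $\dot{\hat x}=O(\epsilon^2)$.

The clock rates have three effects. They change $\dot x_k$ by $O(\epsilon^5)$. They change the impulse response of the filter by $O(\epsilon^5)$ in $L^1$. Finally, they change the probe as if $\alpha_k$ were moved by $O(\epsilon^3)$, which leaves the labels positive and uniformly separated. The errors $n_k$ change $w$ by $O(\epsilon^3)$. Hence~\eqref{eq:facts} and~\eqref{eq:conv} hold for $t\geq1/\epsilon$, with the modified labels.

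Each use of~\eqref{eq:rule} postpones the validity of an estimate by $1/\epsilon$, and the rule is used finitely often. The proof of Proposition~\ref{prop:avg} thus applies for $t\geq t_0$, where $t_0=O(1/\epsilon)$. It gives $X=\hat x+O(\epsilon)$ with
\begin{equation*}
\dot X=-\epsilon^4L\sat X+\epsilon^{9/2}\big(2\sat X-X+O(\sqrt\epsilon)\big),
\end{equation*}
and $X(t_0)=x(0)+O(\epsilon)$.

By Lemma~\ref{lem:iss}(i), $|X_k|$ decreases when it is at least $B+2$. So $|x_k|\leq B+2+O(\epsilon)$, and the maximal interval is $[0,\infty)$. Let $t'=\epsilon^{9/2}(t-t_0)$. From~\eqref{eq:iss}, there is $c>0$ such that
\begin{align*}
E&=O\big(e^{-ct'/\sqrt\epsilon}+\sqrt\epsilon\big),\\
d\xi/dt'&=2\sat\xi-\xi+O(E+\sqrt\epsilon).
\end{align*}
Until $t'=\epsilon^{1/4}$, the mean $\xi$ moves by $O(\epsilon^{1/4})$, so $|\xi|\geq\nu:=1/(2NB)$ at that time. From then on, $E=O(\sqrt\epsilon)$. For $\nu\leq|\xi|\leq3/2$, we have $2|\sat\xi|-|\xi|\geq\nu$, and hence $d|\xi|/dt'\geq\nu/2$ if $\epsilon$ is small. Thus $|\xi|\geq3/2$ for all $t'\geq1+3/\nu$. At these times $a=\xi/|\xi|=:e^{j\theta}$ satisfies $|\dot\theta|\leq|\dot\xi|=O(\epsilon^{9/2})$, and $\hat y_k=a+O(\sqrt\epsilon)$.
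\end{proof}

The phase differences stay small for all later times, so the sources lock to one frequency even though their clock rates differ. Unlike in Theorem~\ref{thm:main}, the admissible gain depends on the network and on $B$.

\section{Examples}\label{sec:examples}
The following examples are analytical. Since $|F(j\omega_0/2)|^2=36/125$, the weights~\eqref{eq:weights} are $g_{kl}=\frac{18}{125}|Y_{kl}|^2$.

\begin{example}[Loaded line at an arbitrary angle]
Join two single-phase sources by a line with resistance $R_0>0$ and inductance $L_0$. Attach any stable linear load at each end. Then
\begin{equation*}
g_{12}=\frac{18}{125\,(R_0^2+\omega_0^2L_0^2/4)},
\end{equation*}
which involves neither the loads nor the phasors. For $V_1=1$ and $V_2=e^{j\varphi}$, Theorem~\ref{thm:main} gives convergence to the angle $\varphi$ from every initial state. This includes angles beyond the peak of the power--angle curve. \hfill$\blacksquare$
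\end{example}

\begin{example}[Long and asymmetric delays]
Consider~\eqref{eq:delay} with $\Delta=0$. At the nominal frequency, the transfer admittance is $-\frac12e^{-j\omega_0T}$, which takes every angle as $T$ varies. The echo weight is $g_{12}=9/250$ for every $T$.

For $\Delta>0$, the network is still passive, but $G_{12}\bar G_{21}=|G_{12}|^2e^{-j\omega_0\Delta}$. The left-hand side of~\eqref{eq:res} now vanishes at $\hat y_2=e^{j\omega_0\Delta}\hat y_1$. This is exactly the phase error that Proposition~\ref{prop:obstruct}(i) forces on every source that synchronizes on $Y^0$. \hfill$\blacksquare$
\end{example}

\section{Conclusions}\label{sec:conclusion}
A steady-state voltage that does not depend on the load is compatible with global synchronization. One explicit source achieves both on every stable, connected, reciprocal linear network, given distinct labels and equal clock rates. Reciprocity turns the network into a resistor graph for the echoes, and the conic storage removes the need for a coupling threshold on that graph. No source without a common clock can do the same on all passive networks.

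The result shows what is possible, and several steps remain before it is a practical design. The convergence bound is slow, the probe is a form of signaling through the network, and current limits are not modeled. Exact convergence under unequal clock rates is open. So is the case of nonlinear loads inside the network, whose linearization along a sinusoid need not be reciprocal. It would also be useful to design outer loops for power sharing within the rate limit of Remark~\ref{rem:outer}.

\section*{Usage of Generative AI}
This paper, including its proofs, was written by an AI model. No numerical simulations were run.

\end{document}
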